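\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\bar{\epsilon}}
\newcommand{\ba}{\bar{\alpha}}

\begin{document}

\title{The Possible Capacity Curves of Input-Constrained Erasure Channels With and Without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the memoryless erasure channel under input constraints presented by finite irreducible graphs. Each constraint gives three functions of the erasure probability $\epsilon$: the capacities without feedback, with feedback, and with the current erasure known to the encoder. We determine the uniform closure of the set of these triples, taken over all finite alphabets and normalized by the logarithm of the alphabet size. It is described by ordering and monotonicity conditions and one two-point inequality. For binary inputs, we determine the closure of the set of feedback capacity curves, and, up to a common scale factor, that of the pairs of curves with and without feedback. The scale factor is unavoidable: for fixed $\epsilon\in(0,1)$, the largest feedback gain of an $N$-state binary constraint is a factor of $1+\epsilon-\Theta(1/\log N)$. Finally, we show that the concavity of feedback capacity, observed numerically for runlength limited (RLL) constraints, is fragile. Forbidding one suitable interval of runlengths in the $(d,\infty)$-RLL constraint, for suitable large $d$, gives curves that are asymptotically as far from concave as any constraint permits.
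\end{abstract}

\section{Introduction}
\label{sec:intro}

Recording systems restrict the sequences that may be written, most often by limiting the lengths of runs of $0$s (see \cite{Roth}). When such sequences pass through a binary erasure channel (BEC), the capacity is a function of the erasure probability $\epsilon$, which we call a \emph{capacity curve}. The curve depends on what the encoder knows. It may know nothing about the erasures, it may learn the past ones through feedback, or it may also know whether the current symbol will be erased. Following \cite{0k}, we call the last model \emph{non-causal}.

These curves have been compared for several constraints. Sabag, Permuter and Kashyap \cite{SabBEC} found the feedback capacity for the $(1,\infty)$-RLL constraint, and Peled, Sabag and Permuter \cite{0k} did so for the $(0,k)$-RLL constraints. In both cases the feedback and non-causal curves coincide, while for the $(2,\infty)$-RLL constraint they differ \cite{0k}. Feedback can strictly increase capacity \cite{LiHan,Thangaraj,Shaviv}. Rameshwar and Kashyap \cite{RK} compared all three curves for $(d,\infty)$-RLL constraints. They exhibited a feedback gain for $d=1,2$, and reported numerical evidence that the feedback curve is concave. For general irreducible constraints of finite type on $q$ letters, Li and Han \cite[Theorem 2.2]{LiHan} proved that the capacity without feedback obeys $(1-\epsilon)C(0)\leq C(\epsilon)\leq(1-\epsilon)\log q$.

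We ask how far these phenomena can be pushed: which triples of curves can occur? Write $C_0,C_1,C_2$ for the curves without feedback, with feedback, and in the non-causal model. We show that each $C_j$ is non-increasing, that each $C_j(\epsilon)/(1-\epsilon)$ is non-decreasing, and that
\begin{equation}
\label{eq:twopoint}
(1-\epsilon)\,C_1(\alpha)\leq(1-\alpha\epsilon)\,C_0(\epsilon),\qquad \alpha,\epsilon\in[0,1].
\end{equation}
Our main result is that, apart from the trivial relations between the curves, \emph{nothing else holds} across all alphabets. Every triple that obeys these rules is a uniform limit of normalized triples of capacity curves.

We then turn to binary inputs. Here the same pairs $(C_0,C_1)$ arise up to scale, but approaching equality in \eqref{eq:twopoint} at a fixed $\alpha=\epsilon\in(0,1)$ forces the rate to zero. We find the order of the logarithm of the number of states that this requires. We also find the largest possible failure of concavity, and approach it with constraints whose permitted runlengths form just two intervals. Concavity for a single interval, that is, for the $(d,k)$-RLL constraints themselves, is not settled here.

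Two ideas are borrowed from stochastic probing. The proof of \eqref{eq:twopoint} runs an adaptive strategy on simulated outcomes \cite{GNS}, and compares it with an observer who sees both the real and the simulated outcomes. Bradac, Singla and Zuzic \cite{BSZ} used this comparison to bound an adaptivity gap by $2$, and the case $\alpha=\epsilon$ of \eqref{eq:twopoint} is essentially a translation of their argument. Their matching example probes until the first success, and has ratio $1+\epsilon$ when probes fail with probability $\epsilon$. The example in Appendix A is modelled on it. Inequality \eqref{eq:twopoint} also parallels the Pinsker--Ebert factor of two for Gaussian channels (see \cite{CP}) and its refinement by Chen and Yanagi \cite{CY}. Our contribution lies in the completeness of the list of rules, in the obstruction for binary inputs, and in the runlength example.

Section \ref{sec:notation} sets up the three models, and Section \ref{sec:main} states the results. Section \ref{sec:extremal} contains the construction and the matching converse. Section \ref{sec:binary} treats binary constraints, and Section \ref{sec:conclusion} lists some open questions.

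\section{Notation and Preliminaries}
\label{sec:notation}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, $X_s^t=(X_s,\ldots,X_t)$, $X^t=X_1^t$ and $\ba=1-\alpha$. For a set $S$ of indices, $X_S$ lists the $X_t$ with $t\in S$, in order. Logarithms are binary, $h_b$ is the binary entropy function, and $0^0=1$. A binomial random variable is denoted by $\mathrm{Bin}(n,p)$.

\subsection{Problem Definition}

A \emph{constraint} on an alphabet of size $q\geq2$ is given by a finite irreducible labelled directed graph with an initial state $s_0$. The edges leaving any one state have distinct labels. A word is \emph{permitted} if it labels a path from $s_0$. The constraint is of \emph{finite type} if, for some $\mu$, all paths with the same label of length $\mu$ end in the same state. Our converses apply to all constraints, and all our examples are of finite type.

The channel is driven by i.i.d.\ bits $A_t$, independent of the message, with $P(A_t=0)=\epsilon$. Its output is $Y_t=X_t$ if $A_t=1$, and $Y_t={?}$ otherwise. We identify $A^n$ with the set $A$ of unerased positions.

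\begin{definition}
In a code for model $0$, $1$ or $2$, the input $X_t$ is a function of $M$, of $(M,A^{t-1})$, or of $(M,A^t)$, respectively, where $M$ is a uniform message. The word $X^n$ must be permitted for every message and every erasure pattern. The capacity $C_j(\epsilon)$ is the supremum of the rates achievable in model $j$ with vanishing average probability of error.
\end{definition}

Given $M$, the sequences $A^{t-1}$ and $Y^{t-1}$ determine each other, so model $1$ is the usual noiseless feedback model. The number $C_0(0)$ is the noiseless capacity of the constraint.

\subsection{Strategies and a Multi-Letter Formula}

A \emph{strategy} is a joint law of a permitted word $X^n$ and the i.i.d.\ bits $A^n$. In model $0$, we require $A^n$ to be independent of $X^n$. In model $1$, each $A_t$ must be independent of $(X^t,A^{t-1})$. In model $2$, each $A_t$ must be independent of $(X^{t-1},A^{t-1})$. Let $J_{j,n}(\epsilon)$ be the maximum of $H(Y^n|A^n)$ over the strategies of model $j$. The following fact is standard.

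\begin{lemma}
\label{lem:multi}
For every constraint, $C_j(\epsilon)=\lim_{n\to\infty}J_{j,n}(\epsilon)/n$.
\end{lemma}
\begin{proof}
Drawing all its random choices in advance, we can realize any strategy by a finite random variable $U$, independent of $A^n$, such that $X_t$ is a function of $U$, of $(U,A^{t-1})$, or of $(U,A^t)$, according to the model. Then $I(U;Y^n)=I(U;Y^n|A^n)=H(Y^n|A^n)$. Taking $U=M$ and using Fano's inequality gives $C_j\leq\liminf J_{j,n}/n$.

The states reached from $s_0$ in $n$ steps lie in one periodic class. Hence they all have paths to $s_0$ of a common length $r_n$, which can be chosen bounded in $n$. Appending these paths makes $U\mapsto Y^n$ a memoryless channel that can be used repeatedly. Thus $C_j\geq J_{j,n}/(n+r_n)$ for all $n$.
\end{proof}

In models $0$ and $1$, we have $H(Y_t|Y^{t-1})=h_b(\epsilon)+\be H(X_t|Y^{t-1})$, and therefore
\begin{equation}
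\label{eq:chain}
H(Y^n|A^n)=\be\sum_{t=1}^nH(X_t|Y^{t-1}).
\end{equation}
We also use the fact that $H(Y^n|A^n)$ is at most the expected length of any prefix-free description from which $Y^n$ can be recovered, given $A^n$. The description may depend on all of $(X^n,A^n)$.

\section{Main Results}
\label{sec:main}

\subsection{The Possible Curves}

\begin{definition}
A function $f$ on $[0,1]$ is \emph{regular} if $0\leq f(\epsilon)\leq\be$, $f$ is non-increasing, and $f(\epsilon)/\be$ is non-decreasing on $[0,1)$. A triple $(f_0,f_1,f_2)$ of regular functions is \emph{admissible} if
\begin{enumerate}[label=(A\arabic*)]
\item $f_0\leq f_1\leq f_2$, with equality at $\epsilon=0$, and
\item $\be f_1(\alpha)\leq(1-\alpha\epsilon)f_0(\epsilon)$ for all $\alpha,\epsilon\in[0,1]$.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm:main}
For every constraint on $q$ letters, the triple $(C_0,C_1,C_2)/\log q$ is admissible. Conversely, for every admissible triple $(f_0,f_1,f_2)$ and every $\eta>0$, there is a constraint of finite type, on some number $q$ of letters, such that
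\[
\left|\frac{C_j(\epsilon)}{\log q}-f_j(\epsilon)\right|\leq\eta\qquad\text{for all }\epsilon\in[0,1]\text{ and }j\in\{0,1,2\}.
\]
\end{theorem}

Admissibility is preserved under limits, so the admissible triples are exactly the uniform limits of normalized triples of capacity curves. The proof is given in Section \ref{sec:extremal}.

The theorem tells us precisely what the curve without feedback implies about the curve with feedback. For regular $f$, define
\[
f^*(\alpha):=\inf_{0\leq\epsilon<1}\frac{1-\alpha\epsilon}{1-\epsilon}f(\epsilon).
\]

\begin{corollary}
\label{cor:star}
A pair $(f,g)$ is a uniform limit of pairs $(C_0,C_1)/\log q$, with $q$ allowed to vary, if and only if $f$ and $g$ are regular and $f\leq g\leq f^*$. For every regular $f$, both $g=f$ and $g=f^*$ are possible.
\end{corollary}
\begin{proof}
Condition (A2) says that $g\leq f^*$. Since $f^*(0)\leq f(0)$, the stated conditions make $(f,g,g)$ admissible. This proves the first claim.

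Next, $1-\alpha\epsilon\geq\max\{\ba,\be\}$, so regularity of $f$ gives $f^*\geq f$. From $f(\epsilon)\leq\be$ we get $f^*(\alpha)\leq\ba$. Finally, as a function of $\alpha$, $1-\alpha\epsilon$ is non-increasing and $(1-\alpha\epsilon)/\ba$ is non-decreasing. Both properties pass to the infimum, so $f^*$ is regular.
\end{proof}

\subsection{Binary Inputs}

\begin{theorem}
\label{thm:binary}
Let $\eta>0$.
\begin{enumerate}[label=(\roman*)]
\item For every regular $f$, there is a binary constraint of finite type with $|C_j-f|\leq\eta$ on $[0,1]$, for $j=0,1,2$.
\item For every admissible $(f_0,f_1,f_2)$, there are a binary constraint of finite type and a number $\lambda>0$ with $|\lambda C_j-f_j|\leq\eta$ on $[0,1]$, for $j=0,1$.
\end{enumerate}
\end{theorem}

Thus the regular functions are exactly the uniform limits of feedback capacity curves of input-constrained BECs. The proof is in Section \ref{sec:binary}.

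Setting $\alpha=\epsilon$ in (A2) gives $C_1(\epsilon)\leq(1+\epsilon)C_0(\epsilon)$. Binary constraints obey a stronger inequality, which depends on the scale.

\begin{theorem}
\label{thm:states}
Let $0<\epsilon<1$. Every binary constraint with noiseless capacity $H_0>0$ satisfies
\begin{equation}
\label{eq:stable}
\frac{C_1(\epsilon)}{C_0(\epsilon)}\leq1+\epsilon-\frac{\epsilon^2\be^2}{4+2\log(1/H_0)}.
\end{equation}
Further, let $\rho_N$ be the largest value of this ratio over binary constraints with $H_0>0$ and at most $N$ states. There is a constant $a_\epsilon$ such that, for all $N\geq64$,
\[
\frac{\epsilon^2\be^2}{4+2\log N}\leq1+\epsilon-\rho_N\leq\frac{a_\epsilon}{\log N}.
\]
\end{theorem}

The proof is in Appendix A.

\begin{remark}
The factor $\lambda$ in Theorem \ref{thm:binary} cannot be removed, or even kept bounded. Fix $\alpha\in(0,1)$ and take the regular function $f(\epsilon)=\ba\be/(1-\alpha\epsilon)$. Then $f^*(\alpha)=\ba=(1+\alpha)f(\alpha)$. By \eqref{eq:stable}, binary constraints whose scaled curves tend to $(f,f^*)$ must have $H_0\to0$, and hence $\lambda\to\infty$.
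\end{remark}

\subsection{Concavity}

Theorem \ref{thm:binary} already shows that feedback capacity need not be concave. It turns out that the worst case arises from a small change to the $(d,\infty)$-RLL constraint. Call the distance between successive $1$s a \emph{gap}, and take a $1$ to have been sent at time $0$.

\begin{theorem}
\label{thm:rll}
Fix $\kappa\in(0,1)$. For an integer $b\geq2$, put $D=2^{b^2}$ and $D'=\lceil bD/\kappa\rceil$. Consider the binary constraint whose permitted gaps are the integers in
\[
[D,\,D+2^b)\ \cup\ [D',\,\infty).
\]
For every $\epsilon\in[0,1)$ and $j\in\{0,1\}$,
\[
\lim_{b\to\infty}\frac Db\,C_j(\epsilon)=\max\{1-\epsilon,\ \kappa\}.
\]
\end{theorem}

This is the $(D-1,\infty)$-RLL constraint with one interval of runlengths forbidden. The proof is in Section \ref{sec:binary}. Let $\widehat C_1$ denote the least concave majorant of $C_1$ on $[0,1]$.

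\begin{corollary}
\label{cor:concave}
Let $0<\epsilon<1$. Every constraint satisfies
\[
\widehat C_1(\epsilon)\leq(1+\epsilon)C_0(\epsilon)\leq(1+\epsilon)C_1(\epsilon).
\]
For the constraints of Theorem \ref{thm:rll} with $\kappa=\be$, the ratio $\widehat C_1(\epsilon)/C_1(\epsilon)$ tends to $1+\epsilon$.
\end{corollary}
\begin{proof}
By (A2), the line $\alpha\mapsto(1-\alpha\epsilon)C_0(\epsilon)/\be$ lies above $C_1$, and hence above $\widehat C_1$. Evaluating it at $\alpha=\epsilon$ gives the bound.

For the example, fix $x\in(\epsilon,1)$. The values of $(D/b)C_1$ at $0$, $\epsilon$ and $x$ tend to $1$, $\be$ and $\be$. The chord from $0$ to $x$ gives $\liminf(D/b)\widehat C_1(\epsilon)\geq1-\epsilon/x+\be\epsilon/x$. The right side tends to $\be(1+\epsilon)$ as $x\to1$.
\end{proof}

The corollary bounds the \emph{product} of the feedback gain $C_1/C_0$ and the concavity defect $\widehat C_1/C_1$ by $1+\epsilon$. Each factor alone can approach this value. The fact that a regular function is within a factor of two of its concave majorant is classical in interpolation theory \cite[Ch.~2]{BS}.

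\begin{remark}
We do not use the expression $\max R(\vec\delta)$ given for the $(d,\infty)$-RLL feedback capacity in \cite[Theorem III.1]{RK}, and we caution that it exceeds that capacity for fixed $\epsilon\in(0,1)$ and large $d$. Indeed, \eqref{eq:chain} gives $C_1(\epsilon)\leq\be h_b(\frac1{d+1})\sim\be\frac{\log d}{d}$. In the notation of \cite{RK}, take $\delta_i=w/d$ for $i<\lfloor d/w\rfloor$, and $\delta_i=0$ otherwise. Then $R(\vec\delta)\sim\frac{\be w}{1+\be w}\frac{\log d}{d}$, which is larger for any fixed $w>1/\epsilon$.
\end{remark}

\section{Extremal Constraints}
\label{sec:extremal}

This section proves Theorem \ref{thm:main}. We write an admissible triple as the upper envelope of elementary triples, realize each of these by one type of frame, and let the encoder choose freely among the types. The converse follows the construction.

For $\alpha\in[0,1)$, define
\[
g_{ij}(\alpha,\epsilon):=
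\begin{cases}
\min\{\ba,\be\},&\text{if }j\geq i,\\
\ba\be/(1-\alpha\epsilon),&\text{if }i=1,\ j=0,\\
\ba\be,&\text{if }i=2,\ j<2.
\end{cases}
\]
Fix an admissible triple, and put $s_{i,\alpha}:=f_i(\alpha)/\ba\in[0,1]$. Then
\begin{equation}
\label{eq:envelope}
s_{i,\alpha}\,g_{ij}(\alpha,\epsilon)\leq f_j(\epsilon),
\end{equation}
with equality when $j=i$ and $\epsilon=\alpha$. For $j\geq i$, this follows from $f_j\geq f_i$ and the regularity of $f_i$. For $(i,j)=(1,0)$, it is (A2). For $i=2>j$, we have $f_j(\epsilon)\geq\be f_j(0)=\be f_2(0)\geq\be f_2(\alpha)$.

The construction has positive integer parameters $K$, $m$ and $b$. A \emph{type} is a pair $\tau=(i,\alpha)$, with $i\in\{0,1,2\}$ and $\alpha\in\{0,\frac1K,\ldots,\frac{K-1}K\}$. The alphabet consists of the field $\mathbb F$ of order $2^b$, a blank, and one header letter for each type. Thus $q=2^b+3K+1$.

A \emph{frame} of type $\tau=(i,\alpha)$ is the header of $\tau$, followed by a body of $m$ letters. Put
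\[
l=\lfloor s_{i,\alpha}m\rfloor,\qquad k=\lfloor\ba l\rfloor.
\]
The body is determined by arbitrary data $u\in\mathbb F^k$ and a \emph{pattern}, as follows. Unused positions are blank.
\begin{itemize}
\item \emph{Erasure coding} ($i=0$). There is only one pattern. The body begins with $uG$, where $G$ is a fixed binary $k\times l$ matrix, chosen below.
\item \emph{Retransmission} ($i=1$). Let $k_r=\lfloor k\alpha^r\rfloor$. A pattern is a chain $[k]=S_0\supseteq S_1\supseteq\cdots$ with $|S_r|=k_r$. The body begins with $u_{S_0}u_{S_1}\cdots$, and we call $u_{S_r}$ round $r$. Note that $\sum_rk_r\leq k/\ba\leq l$.
\item \emph{Scheduling} ($i=2$). A pattern is a set $S\subseteq[l]$ with $|S|\leq k$. The positions in $S$ carry $u_1,\ldots,u_{|S|}$.
\end{itemize}
The permitted words are the prefixes of concatenations of frames. The graph is the prefix tree of the frames, with its leaves identified with its root. It is of finite type, because any $m+1$ consecutive letters include a header.

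Given the type, the pattern and the erasures, the unerased field letters of a frame are a linear function of $u$. We call the rank of this linear map the \emph{rank}, $R$, of the frame.

\begin{lemma}
\label{lem:rate}
The matrices $G$ can be chosen, independently of $b$, so that for every type $(i,\alpha)$,
\[
C_i(\alpha)\geq b\cdot\frac{mf_i(\alpha)-2-4K\sqrt m}{m+1}.
\]
\end{lemma}
\begin{proof}
We send only frames of type $(i,\alpha)$, with independent uniform data, and let the pattern depend only on the erasures within the frame. Each frame then contributes $b\,\E R$ to $H(Y^n|A^n)$. Since $k\geq mf_i(\alpha)-2$, it suffices to achieve $\E R\geq k-4K\sqrt m$.

For $i=2$, the encoder sends the next data letter at each unerased position among the first $l$, until the data run out. Then $R=\min\{k,\mathrm{Bin}(l,\ba)\}$. The binomial has mean at least $k$ and variance at most $m$, so $\E R\geq k-\sqrt m$.

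For $i=0$, draw $G$ uniformly at random. A uniform binary $v\times w$ matrix with $v\leq w$ has a left kernel of expected size $1+(2^v-1)2^{-w}\leq2$. By Jensen's inequality, its expected rank is at least $v-1$. Rank is unchanged by transposition and by field extension. Hence some $G$ gives
\[
\E R\geq\E\min\{k,\mathrm{Bin}(l,\ba)\}-1\geq k-\sqrt m-1.
\]

For $i=1$, the encoder uses feedback to choose $S_{r+1}$ so that it contains as many as possible of the indices erased in round $r$. The number of indices that are erased in round $r$ and then dropped is $(\mathrm{Bin}(k_r,\alpha)-k_{r+1})^+$. Since $k_{r+1}\geq\alpha k_r-1$, its mean is at most $\sqrt{k_r}+1\leq2\sqrt{k_r}$ when $k_r\geq1$. Every index that is never received is erased and dropped in some round. Therefore
\[
k-\E R\leq2\sum_r\sqrt{k_r}\leq\frac{2\sqrt k}{1-\sqrt\alpha}\leq4K\sqrt m.\qedhere
\]
\end{proof}

We next show that switching between types gains almost nothing, in any model and at any erasure probability. Let $P$ be the number of (type, pattern) pairs. This number does not depend on $b$.

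\begin{lemma}
\label{lem:ub}
For all $j$ and $\epsilon$, we have $C_j(\epsilon)\leq bf_j(\epsilon)+(\log P)/m$.
\end{lemma}
\begin{proof}
Fix a strategy of length $n$ for model $j$. By fixed rules applied to $X^n$, complete the last frame and assign to each frame a pattern consistent with it. Positions after time $n$ count as erased. Let $\Pi$ be the list of types and patterns. Let $N_\tau$ be the number of frames of type $\tau$, and $R_\tau$ the sum of their ranks. Given $(\Pi,A^n)$, the output takes at most $2^{b\sum_\tau R_\tau}$ values. The number of frames is fixed, and is at most $n/m+1$. Hence
\begin{equation}
\label{eq:rank}
H(Y^n|A^n)\leq\Big(\frac nm+1\Big)\log P+b\sum_\tau\E R_\tau.
\end{equation}
For $\tau=(i,\alpha)$, we have the following bounds.
\begin{enumerate}[label=(\alph*)]
\item In all models, $R_\tau\leq kN_\tau$.
\item In all models, $\E R_\tau\leq\be l\,\E N_\tau$. Indeed, the rank is at most the number of unerased positions among the first $l$ of the body. Whether time $t$ is among these $l$ positions, in a frame of type $\tau$, is determined by $X^{t-1}$, which is independent of $A_t$.
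\item If $i=2$ and $j<2$, then $\E R_\tau\leq\be k\,\E N_\tau$. Here a frame has at most $k$ field letters. Whether $X_t$ is a field letter in a frame of type $\tau$ is determined by $X^t$, which is independent of $A_t$.
\item If $i=1$ and $j=0$, then $\E R_\tau\leq\frac{\be k}{1-\alpha\epsilon}\E N_\tau$. Here $A^n$ is independent of $\Pi$. An index in $S_r$ is first received in round $r$ with probability at most $\be\epsilon^r$, and $\sum_rk_r\be\epsilon^r\leq\be k/(1-\alpha\epsilon)$.
\end{enumerate}
Since $l\leq s_{i,\alpha}m$ and $k\leq\ba s_{i,\alpha}m$, these bounds and \eqref{eq:envelope} give
\[
\E R_\tau\leq m\,s_{i,\alpha}\,g_{ij}(\alpha,\epsilon)\,\E N_\tau\leq mf_j(\epsilon)\,\E N_\tau.
\]
Substituting in \eqref{eq:rank} and applying Lemma \ref{lem:multi} completes the proof.
\end{proof}

We now prove the converse.

\begin{lemma}
\label{lem:converse}
For every constraint on $q$ letters, $(C_0,C_1,C_2)/\log q$ is admissible.
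\end{lemma}
\begin{proof}
The models are nested and coincide at $\epsilon=0$, which gives (A1). Also, $H(Y^n|A^n)\leq n\be\log q$.

For the two monotonicity properties, take an optimal strategy for model $j$ at erasure probability $\alpha<1$, realized by a variable $U$ as in Lemma \ref{lem:multi}. On a channel with erasure probability $\epsilon$, run it on simulated bits $B_t$, with $P(B_t=0)=\alpha$. The encoder generates $B_t$ from $A_t$ and private randomness, so that the pairs $(A_t,B_t)$ are i.i.d.\ and independent of $U$. The result is a strategy for model $j$, and $X^n$ is independent of $A$ given $B$. Thus
\[
J_{j,n}(\epsilon)\geq H(X_A|A,B),\qquad J_{j,n}(\alpha)=H(X_B|B)=H(X_B|A,B).
\]
If $\epsilon\leq\alpha$, choose the coupling with $B\subseteq A$. This gives $J_{j,n}(\epsilon)\geq J_{j,n}(\alpha)$. If $\epsilon\geq\alpha$, choose it with $A\subseteq B$. For fixed sets $S\subseteq T$, the chain rule gives, as in Shearer's inequality,
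\[
H(X_S|B=T)\geq\sum_{t\in S}H(X_t|X_{T\cap[t-1]},B=T).
\]
Given $B=T$, each $t\in T$ belongs to $A$ with probability $\be/\ba$. Averaging yields $J_{j,n}(\epsilon)\geq(\be/\ba)J_{j,n}(\alpha)$. This proves regularity.

For (A2), take an optimal strategy for model $1$ at erasure probability $\alpha$, with channel bits $B^n$ and outputs $Z^n$. Pass the same $X^n$ through an independent channel with erasure probability $\epsilon$, channel bits $A^n$ and outputs $Y^n$. Then
\begin{align}
J_{1,n}(\alpha)&\stackrel{(a)}{\leq}H(Y^n,Z^n|A^n,B^n)\notag\\
&\stackrel{(b)}{=}(1-\alpha\epsilon)\sum_tH(X_t|Y^{t-1},Z^{t-1})\label{eq:two}\\
&\leq(1-\alpha\epsilon)\sum_tH(X_t|Y^{t-1}),\notag
\end{align}
where
\begin{enumerate}[label=(\alph*)]
\item holds because $A^n$ is independent of $(Z^n,B^n)$, and
\item follows like \eqref{eq:chain}, since $(A_t,B_t)$ is independent of $(X_t,Y^{t-1},Z^{t-1})$ and both copies are erased with probability $\alpha\epsilon$.
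\end{enumerate}
The pair $(X^n,A^n)$ is a strategy for model $0$. By \eqref{eq:chain}, $\be J_{1,n}(\alpha)\leq(1-\alpha\epsilon)J_{0,n}(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first claim is Lemma \ref{lem:converse}. For the second, choose $K\geq4/\eta$, then $m$ large, and then $b$ large. Since $b/\log q\to1$, Lemmas \ref{lem:rate} and \ref{lem:ub} make $|C_j/\log q-f_j|\leq\eta/2$ at each of the points $0,\frac1K,\ldots,\frac{K-1}K$. Every regular function is $1$-Lipschitz, because for $x<y$,
\[
0\leq f(x)-f(y)\leq f(x)\Big(1-\frac{1-y}{1-x}\Big)\leq y-x.
\]
Both $f_j$ and $C_j/\log q$ are regular, so the error on $[0,1]$ is at most $\eta/2+2/K\leq\eta$.
\end{proof}

\section{Binary Constraints}
\label{sec:binary}

\subsection{Realizing the Curves}

In models $0$ and $1$, pulse-position modulation turns a BEC into a $q$-ary erasure channel. Given a constraint on $[q]$, replace each letter $x$ by the block
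\[
0^x\,1\,0^{q+1-x}\,11,
\]
of length $q+4$. We call its first $1$ the \emph{pulse}. In the graph, the edges leaving each state are replaced by the prefix tree of their blocks. The word $11$ occurs only at the ends of blocks, so finite type is preserved. Let $C_j^{\mathrm{bin}}$ denote the capacities of the new constraint.

\begin{lemma}
\label{lem:ppm}
For $j\in\{0,1\}$ and all $\epsilon$, we have $C_j(\epsilon)\leq(q+4)C_j^{\mathrm{bin}}(\epsilon)\leq C_j(\epsilon)+1$.
\end{lemma}
\begin{proof}
A receiver that outputs $x$ when it sees the pulse, and an erasure otherwise, simulates the $q$-ary channel. This gives the first inequality.

Conversely, fix a binary strategy that spans $n$ blocks, with outputs $Y$ and channel bits $A$. Let $X'_r$ be the letter in block $r$, let $A'_r$ be the channel bit at its pulse, and let $Y'_r$ be the simulated output. The bits $A'_r$ are i.i.d., and $(X'^n,A'^n)$ is a strategy for the same model. For $j=0$, this follows by conditioning on the input. For $j=1$, the event that pulse $r$ occurs at time $t$, and that $(X'^r,A'^{r-1})$ takes a given value, is determined by $(X^t,A^{t-1})$. It is therefore independent of $A_t$, and summing over $t$ proves the claim.

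Since $Y$ is a function of $(A,Y'^n)$,
\[
H(Y|A)\leq H(Y'^n)\leq n+H(Y'^n|A'^n)\leq n+J_{j,n}(\epsilon).
\]
Now apply Lemma \ref{lem:multi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
For (ii), apply Lemma \ref{lem:ppm} to the constraint of Theorem \ref{thm:main} with error $\eta/2$, and put $\lambda=(q+4)/\log q$. The construction allows $q$ to be so large that $1/\log q\leq\eta/2$.

For (i), use the construction for the admissible triple $(f,f,f)$, with $b=1$ and only the types $(0,\alpha)$. Write blanks as $0$s, and write the header as $\lceil\log K\rceil$ bits. Let $r=\lceil\sqrt m\rceil\geq2$. Insert a $0$ after every $r-1$ bits of a frame and at its end, and then prefix the frame by $1^r0$. The word $1^r$ marks the starts of frames, so the constraint is of finite type. For fixed $K$, all frames have a common length $m+O(\sqrt m)$.

The proofs of Lemmas \ref{lem:rate} and \ref{lem:ub} apply with this frame length and with $P=K$. They give $C_j\leq f+(\log K)/m$ everywhere, and $C_j(\alpha)\geq C_0(\alpha)\geq f(\alpha)-O(m^{-1/2})$ at the grid points. The Lipschitz argument then finishes the proof as before.
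\end{proof}

\subsection{Two Intervals of Runlengths}

In the constraint of Theorem \ref{thm:rll}, call a gap \emph{short} if it is less than $D'$, and \emph{long} otherwise. A stream of short gaps conveys about $b$ bits per received $1$, so its rate falls linearly with $\epsilon$. A long gap conveys about $b^2$ bits, and a few short gaps after it protect these bits at negligible cost. The capacity is asymptotically the larger of the two rates.

\begin{proof}[Proof of Theorem \ref{thm:rll}]
We first bound $C_0$ from below. Any $\lfloor n/(D+2^b)\rfloor$ short gaps, followed by $0$s, fit in a permitted word of length $n$. By regularity,
\[
C_0(\epsilon)\geq\be\,C_0(0)\geq\frac{\be b}{D+2^b}=(\be-o(1))\frac bD.
\]
Next, let $v=\lceil\sqrt b\rceil$. Encode $u\in[D]$ by a block of length $D'+vD$, with $1$s at the positions $D'+u+iD$, $0\leq i<v$. Such blocks can be concatenated freely. Any unerased $1$ reveals $u$ through its position modulo $D$. Hence
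\[
C_0(\epsilon)\geq\frac{(1-\epsilon^v)b^2}{D'+vD}=(\kappa-o(1))\frac bD.
\]

We now bound $C_1$ from above. Fix a strategy, and let $W$ be the number of $1$s in $X^n$. Given $A^n$, the output is determined by the positions of the unerased $1$s. To describe them, first give $W$, using $\lceil\log(n+1)\rceil$ bits. Then give, for each $1$ in turn:
\begin{itemize}
\item two bits, saying whether it is erased and whether the gap ending at it is long;
\item if that gap is long, its value $g$, using at most $\log g+2\log\log g+3$ bits (the Elias $\delta$ code \cite{Elias});
\item if the $1$ is unerased, the sum of the $r$ short gaps since the previous unerased $1$, or since time $0$. This sum takes at most $r(2^b-1)+1$ values, so $b+r$ bits suffice.
\end{itemize}
The numbers $r$ add up to at most $W$. Since $A_t$ is independent of $X_t$, the expected number of unerased $1$s is $\be\,\E W$. The expected length is therefore at most $\lceil\log(n+1)\rceil+\E\sum w(g)$, where the sum runs over the gaps and
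\[
w(g)=\begin{cases}3+\be b,&g\text{ short},\\ 6+b+\log g+2\log\log g,&g\text{ long}.\end{cases}
\]
The gaps add up to at most $n$, and $w(g)/g$ decreases on each of the two intervals. As $\log D'=b^2+O(\log b)$, we obtain
\[
C_1(\epsilon)\leq\max\Big\{\frac{w(D)}D,\frac{w(D')}{D'}\Big\}=\big(\max\{\be,\kappa\}+o(1)\big)\frac bD.
\]
Since $C_0\leq C_1$, the theorem follows.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have found all limits of normalized triples of capacity curves of input-constrained erasure channels. For binary inputs, we have found all limits of single curves and, up to scale, of pairs of curves with and without feedback. We have also shown that two intervals of permitted runlengths suffice for the worst possible failure of concavity.

It remains open whether the feedback capacity is concave for every $(d,k)$-RLL constraint. By Theorem \ref{thm:rll}, no argument that applies to arbitrary sets of runlengths can prove this. Another question is to describe the binary pairs $(C_0,C_1)$ without rescaling, and the binary triples. Theorem \ref{thm:states} shows that further inequalities are needed there.

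\appendices
\section{Proof of Theorem \ref{thm:states}}

\subsection{The Upper Bound}

The idea is that near-equality in \eqref{eq:twopoint} makes the erasures almost independent of the later inputs, as seen through a second channel. For binary inputs of appreciable rate, feedback then gains little.

Take an optimal strategy for model $1$, and define $B^n,Z^n,A^n,Y^n$ as in \eqref{eq:two}, with $\alpha=\epsilon$. Put
\[
J_Z=H(Z^n|B^n)=J_{1,n}(\epsilon),\qquad J_Y=H(Y^n|A^n)\leq J_{0,n}(\epsilon),
\]
\[
\Delta=\sum_tI(Z^{t-1};Y_t|Y^{t-1})=\be\sum_tI(Z^{t-1};X_t|Y^{t-1}).
\]
By \eqref{eq:chain} and \eqref{eq:two}, $J_Z\leq(1+\epsilon)(J_Y-\Delta)$. That is,
\begin{equation}
\label{eq:slack}
\Delta\leq J_Y-\frac{J_Z}{1+\epsilon}.
\end{equation}

We replace $Y^n$ by $Z^n$ one coordinate at a time. Let $W_t=(Z^{t-1},Y_{t+1}^n)$. Telescoping gives
\[
J_Z-J_Y=H(Z^n)-H(Y^n)=\sum_t\big[H(Z_t|W_t)-H(Y_t|W_t)\big].
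\]
Define $L_t=-\log P(X_t|W_t)$ and $\beta_t=P(B_t=1|X_t,W_t)$. Since $A_t$ is independent of $(X_t,W_t)$, we have $H(Y_t|W_t)=h_b(\epsilon)+\be\,\E L_t$. By the non-negativity of divergence,
\[
H(Z_t|W_t)\leq\E\big[-\log P_{Y_t|W_t}(Z_t|W_t)\big]=h_b(\epsilon)+\E[\beta_tL_t].
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}
\label{eq:cs}
J_Z-J_Y\leq\Big(\sum_t\E(\beta_t-\be)^2\Big)^{1/2}\Big(\sum_t\E L_t^2\Big)^{1/2}.
\end{equation}

For the first factor,
\begin{align*}
2\,\E(\beta_t-\be)^2&\stackrel{(a)}{\leq}I(B_t;X_t,W_t)\\
&\stackrel{(b)}{\leq}I(B_t;Y_{t+1}^n|X_t,Y^{t-1},Z^{t-1})\\
&\stackrel{(c)}{\leq}\frac1{\be}\,I(Z_t;Y_{t+1}^n|Y^t,Z^{t-1}),
\end{align*}
where
\begin{enumerate}[label=(\alph*)]
\item follows from Pinsker's inequality,
\item adjoins $Y^{t-1}$, and uses the independence of $B_t$ and $(X_t,Y^{t-1},Z^{t-1})$, and
\item retains only the event $A_t=1$ in the last mutual information. This event is independent of $(X^n,B^n,Y^{t-1},Y_{t+1}^n)$. On it $Y_t=X_t$, and given $X_t$, the variables $Z_t$ and $B_t$ determine each other.
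\end{enumerate}
Two applications of the chain rule give
\[
\sum_tI(Z_t;Y_{t+1}^n|Y^t,Z^{t-1})=\sum_{t<u}I(Z_t;Y_u|Y^{u-1},Z^{t-1})=\Delta.
\]
Hence $\sum_t\E(\beta_t-\be)^2\leq\Delta/(2\be)$.

For the second factor, let $\theta=3+2\log(1/H_0)\geq3$. Given $W_t$, at most one of the two values of $X_t$ has probability below $2^{-\theta}$. Also, $z^22^{-z}$ decreases for $z\geq3$. Splitting according to whether $L_t\leq\theta$, we get
\[
\E L_t^2\leq\theta H(X_t|W_t)+\theta^22^{-\theta}\leq\theta\big(H(X_t|Z^{t-1})+H_0\big).
\]
The last step uses $\theta2^{-\theta}=\theta H_0^2/8$ and $\theta H_0\leq5$. By \eqref{eq:chain}, $\sum_t\E L_t^2\leq\theta(J_Z/\be+nH_0)$.

Insert both estimates and \eqref{eq:slack} into \eqref{eq:cs}. The resulting inequality remains true when $J_Y$ is increased to $J_{0,n}(\epsilon)$. Divide by $n$, let $n\to\infty$, and use $H_0\leq C_1/\be$, which follows from regularity. Since $C_1\geq C_0$, we may square to obtain
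\[
(C_1-C_0)^2\leq\frac{\theta}{\be^2}\,C_1\Big(C_0-\frac{C_1}{1+\epsilon}\Big).
\]
Here $C_0\geq\be H_0>0$. Write $C_1/C_0=1+\epsilon-\gamma$, where $\gamma\geq0$ by (A2). Then $(\epsilon-\gamma)^2\leq\theta\gamma/\be^2$, and so
\[
\gamma\geq\frac{\epsilon^2\be^2}{\theta+2\epsilon\be^2}\geq\frac{\epsilon^2\be^2}{\theta+1}.
\]
This is \eqref{eq:stable}.

If $H_0>0$, some state has two outgoing edges. In a graph with at most $N$ states, these edges begin two cycles of length at most $N$, whose labels start with different letters. Concatenating the cycles freely shows that $H_0\geq1/N$. The upper bound on $\rho_N$ follows.

\subsection{The Matching Example}

We adapt the example of \cite[Sec.~3.2]{BSZ}. A run of repetitions is charged a time nearly proportional to the information that it would convey without feedback.

Let $b\geq1$ and $q=2^b$. For integers $l\geq1$, put $c_l=\lceil b(1-\epsilon^l)\rceil+l+1$. For $u\in[q]$ and $l\in[b]$, form a frame of length $(q+1)c_l$. It consists of $l$ copies of $0^u10^{q-u}$, then a run of $0$s, and finally $11$. We again call the $1$ in each copy a pulse. In a concatenation of frames, $11$ occurs only at the ends of frames. The frames are therefore prefix-free, and their prefix tree defines a constraint of finite type. Its number of states is at most $qb(q+1)(2b+1)\leq2^{6b}$.

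Without feedback, describe each frame by $l$ in unary, one bit saying whether any pulse is unerased, and, if so, the $b$ bits of $u$. The last frame is completed by a fixed rule. Together with $A^n$, this description determines the output. Given $X^n$, the expected cost of a frame is at most $l+1+b(1-\epsilon^l)\leq c_l$. Thus
\[
C_0(\epsilon)\leq\frac1{q+1}.
\]

With feedback, repeat the pulse until it is received or $b$ copies have been sent, and then complete the frame. If it was never received, send the same $u$ in the next frame. The decoder can determine the number $L$ of copies, so it stays synchronized. The lengths and outcomes of successive frames are i.i.d. By the law of large numbers,
\[
C_1(\epsilon)\geq\frac{b(1-\epsilon^b)}{(q+1)\,\E c_L}.
\]
Here $L$ is distributed as $\min\{V,b\}$, where $P(V=l)=\be\epsilon^{l-1}$ for $l\geq1$. We have $\E V=1/\be$ and $\E(1-\epsilon^V)=1/(1+\epsilon)$. Since $c_l$ increases with $l$, it follows that $\E c_L\leq b/(1+\epsilon)+3/\be$. Therefore
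\[
\frac{C_1(\epsilon)}{C_0(\epsilon)}\geq\frac{1-\epsilon^b}{\frac1{1+\epsilon}+\frac3{\be b}}=1+\epsilon-O(1/b),
\]
with a constant depending only on $\epsilon$. Taking $b=\lfloor(\log N)/6\rfloor$ completes the proof. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Roth} B. H. Marcus, R. M. Roth, and P. H. Siegel, ``Constrained systems and coding for recording channels,'' in \emph{Handbook of Coding Theory}. Elsevier, 1998.
\bibitem{0k} O. Peled, O. Sabag, and H. H. Permuter, ``Feedback capacity and coding for the $(0,k)$-RLL input-constrained BEC,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 7, 2019.
\bibitem{SabBEC} O. Sabag, H. H. Permuter, and N. Kashyap, ``The feedback capacity of the binary erasure channel with a no-consecutive-ones input constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 1, 2016.
\bibitem{LiHan} Y. Li and G. Han, ``Asymptotics of input-constrained erasure channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 1, 2018; arXiv:1605.02175.
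\bibitem{Thangaraj} A. Thangaraj, ``Dual capacity upper bounds for noisy runlength constrained channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, 2017.
\bibitem{Shaviv} D. Shaviv, A. \"Ozg\"ur, and H. Permuter, ``Can feedback increase the capacity of the energy harvesting channel?'' arXiv:1506.02026, 2015.
\bibitem{RK} V. A. Rameshwar and N. Kashyap, ``A feedback capacity-achieving coding scheme for the $(d,\infty)$-RLL input-constrained binary erasure channel,'' in \emph{Proc. IEEE SPCOM}, 2022; arXiv:2204.06780.
\bibitem{GNS} A. Gupta, V. Nagarajan, and S. Singla, ``Algorithms and adaptivity gaps for stochastic probing,'' in \emph{Proc. ACM-SIAM SODA}, 2016.
\bibitem{BSZ} D. Bradac, S. Singla, and G. Zuzic, ``(Near) optimal adaptivity gaps for stochastic multi-value probing,'' arXiv:1902.01461, 2019.
\bibitem{CP} T. M. Cover and S. Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, 1989.
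\bibitem{CY} H. W. Chen and K. Yanagi, ``Refinements of the half-bit and factor-of-two bounds for capacity in Gaussian channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 1, 1999.
\bibitem{BS} C. Bennett and R. Sharpley, \emph{Interpolation of Operators}. Academic Press, 1988.
\bibitem{Elias} P. Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 2, 1975.
\end{thebibliography}

\end{document}
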